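\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,esint}
\usepackage[a4paper,margin=2.9truecm]{geometry}

\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\O{\Omega}
\def\F{\mathcal{F}}
\def\HH{\mathcal{H}}
\def\T{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\title[The multiplier of a volume constraint]{A sharp continuity condition for the Lagrange multiplier of a volume constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
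We study the subsets of a bounded domain of $\R^d$, $d\ge2$, that minimize under a volume constraint the energy of a scalar integrand $g(x,\nabla u)-b(x,u)$. The function $g$ is convex and $C^{1,\alpha}$ in the gradient, has $p$-growth, and has modulus of continuity $\omega$ in $x$. The load $\partial_ub$ is bounded and H\"older continuous in $u$, and either it is nonnegative or $g$ is quadratic. We prove that if
$$\int_0^{1/2}\frac{\omega(r)}{r|\log r|}\,dr<\infty,$$
then an active constraint has a unique Lagrange multiplier for local perturbations, this multiplier is positive, and the optimal domain is open and has finite perimeter. The condition is much weaker than Dini continuity, and for $p=2$ it is sharp in every dimension: for each concave modulus $\omega(r)\ge1/|\log r|$ that violates it, we construct a problem whose unique optimal domain has infinite perimeter and no positive multiplier.
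\end{abstract}

\maketitle

\textbf{Keywords:} shape optimization, volume constraint, Lagrange multiplier, finite perimeter, rough coefficients.

\textbf{2020 Mathematics Subject Classification:} 49Q10, 35R35, 49N60, 35J20

\section{Introduction}\label{sintr}

Let $D$ be a bounded domain of $\R^d$ and, for $\O\subset D$, let
$$\F(\O)=\min\Big\{\int_\O f(x,u,\nabla u)\,dx\ :\ u\in W^{1,p}_0(\O)\Big\}.$$
This paper concerns the constrained problem
\be\label{pbcon}
\min\big\{\F(\O)\ :\ \O\subset D,\ |\O|\le m\big\}
\ee
and its relation with the minimization of the penalized cost $\F(\O)+\Lambda|\O|$. Buttazzo and Shrivastava \cite{bs} proved that, for $\Lambda>0$, the penalized problem has an open solution of finite perimeter for a wide class of integrands that are only measurable in $x$. They use the penalization in place of the constraint, and they observe that the equivalence of the two formulations has not been established in general. The essential question is whether \eqref{pbcon} has a \emph{positive} multiplier, because the perimeter bound is lost as $\Lambda\to0$.

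We show that the answer is governed by the modulus of continuity $\omega$ of the principal part of $f$ with respect to $x$, through the condition
\be\label{cond}
\int_0^{1/2}\frac{\omega(r)}{r|\log r|}\,dr<\infty.
\ee
Every modulus $|\log r|^{-\gamma}$ with $\gamma>0$ satisfies \eqref{cond}. The modulus $(\log|\log r|)^{-\gamma}$ satisfies it exactly when $\gamma>1$.

Theorem \ref{main} is the positive result. It applies to $f=g(x,\nabla u)-b(x,u)$, with $g$ convex, of class $C^{1,\alpha}$ and of $p$-growth in the gradient, and with a bounded load that is H\"older continuous in $u$. The load must be nonnegative unless $g$ is quadratic, in which case the state may change sign. If \eqref{cond} holds and the constraint is active, there is a unique $\Lambda>0$ for which the optimal state minimizes the penalized energy in small balls, up to an error of lower order than the change of volume. Moreover the optimal domain is open and has finite perimeter.

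Theorem \ref{counter} shows that \eqref{cond} is sharp, already for $p=2$ and a nonnegative load. For every concave modulus $\omega(r)\ge1/|\log r|$ that violates it, there is a uniformly elliptic energy with that modulus whose unique optimal domain has infinite perimeter near each of its boundary points. So the finite perimeter theorem of \cite{bs} does not carry over to \eqref{pbcon}, even for continuous coefficients.

The penalization of a volume constraint goes back to Aguilera, Alt and Caffarelli \cite{aac}, who rely on the free boundary regularity of \cite{ac}. Local multiplier rules of the kind proved here were obtained for the Laplacian in \cite{br,bhp,bl}, and for operators with a Lipschitz weight in \cite{rtv}. These works use inner variations, which require differentiating the coefficients. Teixeira \cite{te} treated a related insulation problem with a one-sided penalization, in every dimension when the medium is H\"older continuous. For the first eigenvalue with measurable coefficients, Snelson and Teixeira \cite{st} obtained an open optimal set and a linear upper bound at the free boundary, and raised the question of nondegeneracy. The two formulations are compared in periodic media in \cite{fe}. We know of no earlier proof that the multiplier is positive for general coefficients that are not Dini continuous.

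The form of \eqref{cond} has a simple explanation. A volume $\eps$ can be added in a ball of radius $\eps^{1/d}$, or removed along the boundary in a layer of thickness $\eps$. The constraint therefore relates the scale $r$ directly to a power of $r$, and the oscillation of the coefficients is paid once for each such jump, instead of once for each dyadic scale. Proposition \ref{step} makes this precise with an error that is linear in $\omega$. Its proof uses neither inner variations nor free boundary regularity. The tools we borrow are the truncation argument of Bucur \cite{bu}, in the form of \cite{bs}, the theory of quasi-minima \cite{gg,dt}, and the selection of a good scale by pigeonholing, as in quantitative differentiation \cite{ckn}.

\section{Setting of the problem and main result}\label{sset}

Throughout, $d\ge2$, $p>1$, $p'=p/(p-1)$, the set $D\subset\R^d$ is bounded, open and connected, and $0<m<|D|$. Functions in $W^{1,p}_0(D)$ are extended by zero, and we write $\O_v=\{v\ne0\}$. We consider
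$$J(v)=\int_D\big[g(x,\nabla v)-b(x,v)\big]\,dx$$
and assume that, for some $L\ge1$, some $0<\alpha\le\min\{1,p-1\}$ and some nondecreasing function $\omega$:
\begin{itemize}
\item[(f1)] $g(x,\cdot)$ is convex and $C^1$, and $L^{-1}|z|^p\le g(x,z)\le L|z|^p$;
\item[(f2)] $g(x,z+w)-g(x,z)-\nabla_zg(x,z)\cdot w\le L|w|^{1+\alpha}(|z|+|w|)^{p-1-\alpha}$;
\item[(f3)] $|g(x,z)-g(y,z)|\le L\,\omega(|x-y|)\,|z|^p$;
\item[(f4)] $b(x,s)=\int_0^sh(x,t)\,dt$, where the load $h$ is measurable in $x$, $|h|\le L$, and $|h(x,s)-h(x,t)|\le L|s-t|^\alpha$.
\end{itemize}
We also assume that we are in one of the following two cases:
\begin{itemize}
\item[(P)] $h\ge0$;
\item[(Q)] $p=2$ and $g(x,z)=\frac12A(x)z\cdot z$ with $A(x)$ symmetric.
\end{itemize}
The model integrand is $\frac1p(A(x)z\cdot z)^{p/2}-h(x)s$, but neither homogeneity nor strict convexity is required in case (P).

By the direct method, the problem
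\be\label{pb}
\min\big\{J(v)\ :\ v\in W^{1,p}_0(D),\ |\O_v|\le m\big\}
\ee
has a solution $u$. The set $\O_u$ solves \eqref{pbcon} among $p$-quasi open sets, and conversely the state function of any optimal set solves \eqref{pb}. Put $\sigma=\nabla_zg(x,\nabla u)$, so that $|\sigma|\le C|\nabla u|^{p-1}$, and
$$\delta J[\psi]=\int_D\big[\sigma\cdot\nabla\psi-h(x,u)\psi\big]\,dx,\qquad\psi\in C_c^\infty(D).$$
We say that the constraint is \emph{active} at $u$ if $\delta J\ne0$. For convex $J$ this means that $u$ is not an unconstrained minimizer. An active constraint forces $|\O_u|=m$, since otherwise all variations with small support would be admissible.

In case (P), comparison with $u^+$ gives $u\ge0$, and the constraint is active unless $u=0$. Indeed, if $\delta J=0$ then $u$ is a nonnegative supersolution in $D$ that vanishes on a set of positive measure, and so $u=0$ by the weak Harnack inequality \cite{tr}.

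\begin{theo}\label{main}
Assume (f1)--(f4), one of (P) and (Q), and \eqref{cond}. Let $u$ be a solution of \eqref{pb} at which the constraint is active, and let $\O=\O_u$. Then:
\begin{itemize}
\item[(i)] $u$ is locally H\"older continuous in $D$, so that $\O$ is open, and the sets $\O$, $\{u>0\}$, $\{u<0\}$ have finite perimeter in $\R^d$;
\item[(ii)] there is a unique number $\Lambda$, and $\Lambda>0$, with the following property: for every $\theta>0$ there is $r>0$ such that
\be\label{rule}
J(u)+\Lambda|\O|\le J(v)+\Lambda|\O_v|+\theta\,\big||\O_v|-|\O|\big|
\ee
for every $v\in W^{1,p}_0(D)$ that coincides with $u$ outside a ball of radius $r$;
\item[(iii)] in case (P), $u$ is comparable to $\dist(\cdot,D\setminus\O)$ in a neighborhood of every point of $\partial\O\cap D$.
\end{itemize}
\end{theo}

\begin{rema}
The theorem also applies to the minimization of the first eigenvalue $\lambda_1(\O)=\min\int g(x,\nabla v)/\int|v|^p$ under $|\O|\le m$, when $g$ is even and $p$-homogeneous in $z$. Let $\lambda_1$ be the optimal value, and let $u\ge0$ be a corresponding eigenfunction. It is bounded, so we may take $u\le1$. Then $u$ solves \eqref{pb} in case (P), with $b(s)=\lambda_1(s^+)^p$ for $s\le1$, continued by its tangent line for $s>1$.
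\end{rema}

\begin{rema}
The rule \eqref{rule} is local, and we do not claim that $u$ is a global minimizer of the penalized energy. The alternative between (P) and (Q) enters the proofs of (i) and (ii) only through Lemmas \ref{energy} and \ref{seed}. Loads of arbitrary sign with a nonquadratic $g$ are not covered.
\end{rema}

In Sections \ref{sexch}--\ref{spos} we work under the hypotheses of Theorem \ref{main}. Note that \eqref{cond} implies $\omega(0^+)=0$. Constants $c,C>0$ may depend on the data and on $u$, but not on the small scales or on the competitors under consideration.

\section{Exchanges of volume}\label{sexch}

A \emph{gain} in a ball $B\subset\R^d$ is a function $v\in W^{1,p}_0(D)$ such that $v=u$ outside $B$ and $J(v)<J(u)$. Its \emph{volume} and its \emph{rate} are
$$\eps=|\O_v|-m\in(0,|B|],\qquad\lambda=\frac{J(u)-J(v)}\eps.$$
Let $\Lambda(r)$ be the supremum of the rates of all gains in balls of radius $r$, with $\sup\emptyset=0$. It is nondecreasing in $r$, and the multiplier will be $\Lambda(0^+)$.

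A gain makes it expensive to remove volume elsewhere:
\be\label{exch}
w=u\hbox{ in }B,\quad|\O_w|\le m-\eps\qquad\Longrightarrow\qquad J(w)-J(u)\ge\lambda\eps.
\ee
This follows by testing \eqref{pb} with $w+v-u$.

We fix two places where volume can be removed. Since $D$ minus a point is connected and $0<|\O|<|D|$, there are at least two points of $D$ near which $1_\O$ is not a.e. constant. Hence there are open balls $U_1,U_2$ with $0<|\O\cap U_i|<|U_i|$, and functions $\varphi_1,\varphi_2\in C_c^\infty(D;[0,1])$ with disjoint supports, such that $\varphi_i=1$ near $\overline U_i$. We take $r_0\in(0,1)$ smaller than half the distance between any two of the sets $\operatorname{supp}\varphi_1$, $\operatorname{supp}\varphi_2$, $\partial D$.

Volume is removed by truncation. For a Lipschitz function $\varphi:\R^d\to[0,1]$ and $0<t\le1$, set
$$\chi_t=\min\{u^+/t,\varphi\},\qquad u_t=u-t\chi_t,\qquad\Sigma_t=\{0<u<t\varphi\}.$$
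Then $m-|\O_{u_t}|=|\{0<u\le t\varphi\}|\ge|\Sigma_t|$ and
\be\label{grad}
t\nabla\chi_t=\nabla u\,1_{\Sigma_t}+t\nabla\varphi\,1_{\{u>0\}\setminus\Sigma_t}.
\ee
Therefore (f2) gives
\be\label{trunc}
J(u_t)-J(u)+\int_{\Sigma_t}g(x,\nabla u)\le-t\int_{\{u>0\}\setminus\Sigma_t}\sigma\cdot\nabla\varphi+Ct\big(t^\alpha+\|h\|_\infty\big).
\ee
Here $C$ depends only on $L$, $p$ and on upper bounds for $\|\nabla\varphi\|_\infty$ and $\int_{D\cap\operatorname{supp}\varphi}(1+|\nabla u|^p)$. The right-hand side is at most $Ct$. By (f1) and H\"older's inequality we obtain, for $\lambda>0$,
\be\label{bv}
J(u_t)-J(u)\ge\lambda|\Sigma_t|-t\quad\Longrightarrow\quad|\Sigma_t|\le\frac{Ct}\lambda,\qquad\int_{\Sigma_t}|\nabla u|\le\frac{Ct}{\lambda^{1/p'}}.
\ee
These facts use only (f1)--(f4), so they hold for the negative phase too, after the change $u\mapsto-u$.

\begin{lemm}\label{level}
(a) Let a sequence of gains with volumes $\eps_n\to0$ and rates $\lambda_n$ be given, in balls where $\varphi=0$. Then there are $t_n\to0^+$ such that $J(u_{t_n})-J(u)\ge\lambda_n|\Sigma_{t_n}|$ for large $n$.

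(b) After decreasing $r_0$, we have $\Lambda(r_0)\le\Lambda_0$ for some finite $\Lambda_0\ge1$.
\end{lemm}

\begin{proof}
(a) The function $V(t)=|\{0<u\le t\varphi\}|$ is nondecreasing and right continuous, and $V(0)=0$. If it vanishes for some $t>0$, the claim follows from $J(u_t)\ge J(u)$. Otherwise $t_n=\min\{t:V(t)\ge\eps_n\}$ is defined for large $n$, is positive and tends to zero. Since $|\Sigma_{t_n}|\le\eps_n\le V(t_n)$, we conclude by \eqref{exch}.

(b) Suppose that there are gains with radii tending to zero and rates $\lambda_n\to\infty$. We may assume that their balls miss $\operatorname{supp}\varphi_1$ and, changing sign if necessary, that $|\{u>0\}\cap U_1|>0$. Apply (a) with $\varphi=\varphi_1$. For large $n$, the function $\chi_{t_n}$ takes each of the values $0$ and $1$ on a fixed fraction of $U_1$. Poincar\'e's inequality and \eqref{bv} give $c\le\int_{U_1}|\nabla\chi_{t_n}|\le C\lambda_n^{-1/p'}$, a contradiction.
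\end{proof}

Next we bound the energy in terms of the rates. We use the following results on quasi-minima, see \cite{gg,dt} and \cite[Chapters 6 and 7]{gi}. Let $w\in W^{1,p}(B_4)$ satisfy
$$\int_{\{v\ne w\}}(1+|\nabla w|^p)\le Q\int_{\{v\ne w\}}(1+|\nabla v|^p)\qquad\hbox{for all }v\in w+W^{1,p}_0(B_4).$$
Then $w$ is locally H\"older continuous and $\int_{B_1}|\nabla w|^p\le C\int_{B_2}(1+|w|^p)$. If $w\ge0$, then also $\sup_{B_2}w\le C(1+\inf_{B_2}w)$. Here $C=C(d,p,Q)$.

\begin{lemm}\label{energy}
(a) Let $B_{4R}\subset D$ and $\lambda\ge R^{p'}$, and suppose that all gains in $B_{4R}$ have rate at most $\lambda$. Then $u$ is locally H\"older continuous in $B_{4R}$, and in case (P)
\be\label{harn}
\fint_{B_R}|\nabla u|^p+R^{-p}\sup_{B_{2R}}u^p\le C\Big(\lambda+R^{-p}\inf_{B_{2R}}u^p\Big).
\ee

(b) Let $0<\kappa<p'$, let $R$ be small depending on $\kappa$, and let $\lambda\ge R^\kappa$. Let $x\in U_1\cup U_2$ satisfy $|B_R(x)\setminus\O|\ge4^{-d-1}|B_R|$. Suppose that, for $R\le r\le r_0$, all gains in $B_r(x)$ have rate at most $\lambda(r/R)^\kappa$. Then
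$$\fint_{B_R(x)}|\nabla u|^p\le C_\kappa\lambda.$$
\end{lemm}

\begin{proof}
If all gains in a ball $B$ have rate at most $\lambda$, then
\be\label{outw}
J(u)\le J(v)+\lambda|\{v\ne u\}|\qquad\hbox{whenever $v=u$ outside $B$.}
\ee

(a) The change of the term containing $b$ is at most $L\int|v-u|\le CR\int|\nabla(v-u)|$. By \eqref{outw}, Young's inequality and $R^{p'}\le\lambda$,
$$\int_{\{v\ne u\}}(\lambda+|\nabla u|^p)\le C\int_{\{v\ne u\}}(\lambda+|\nabla v|^p).$$
The results recalled above apply after rescaling.

(b) In case (P) we use \eqref{harn} with $4^\kappa\lambda$ in place of $\lambda$; the infimum is zero. In case (Q) we have $\kappa<2$. Set $\ell(r)=\lambda^{1/2}(r/R)^{\kappa/2}$, so that $\ell(r)\ge r$, and
$$a(r)^2=\fint_{B_r(x)}|\nabla u|^2,\qquad E(r)^2=\min_{z\in\R^d}\fint_{B_r(x)}|\nabla u-z|^2.$$
Let $\theta\le1/2$ and $r_1\le r_0$ be constants to be chosen, and let $R\le r\le r_1$. Let $v$ be the solution in $B_r(x)$ of the homogeneous equation with the constant matrix $A(x)$ and boundary values $u$. From \eqref{outw}, (f3), and the inequalities of Poincar\'e and Young we get
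$$\fint_{B_r(x)}|\nabla(u-v)|^2\le C\omega(r_1)a(r)^2+C\ell(r)^2.$$
The interior estimates for $v$ then give
\be\label{camp}
E(\theta r)\le C\theta E(r)+C\theta^{-d/2}\big(\omega(r_1)^{1/2}a(r)+\ell(r)\big).
\ee
Put $R_k=\theta^{-k}R$ for $0\le k\le n$, where $\theta r_1<R_n\le r_1$, and let $X=\max_kE(R_k)/\ell(R_k)$. Since $\nabla u=0$ on a fixed fraction of $B_R(x)$, we have $a(R)\le CE(R)$. Comparing the means of $\nabla u$ on consecutive balls, we find
$$a(R_k)\le C\theta^{-d/2}\sum_{j\le k}E(R_j)\le C_\kappa\theta^{-d/2}X\ell(R_k).$$
For $k<n$, inequality \eqref{camp} with $r=R_{k+1}$ now yields
$$\frac{E(R_k)}{\ell(R_k)}\le C_\kappa\big(\theta^{1-\kappa/2}+\theta^{-d-1}\omega(r_1)^{1/2}\big)X+C\theta^{-d/2-1}.$$
We choose $\theta$, and then $r_1$, so that the coefficient of $X$ is at most $1/2$. For $k=n$ the ratio is bounded because $\ell(R_n)\ge R_n>\theta r_1$. Hence $X\le C_\kappa$, and $a(R)^2\le C_\kappa\lambda$.
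\end{proof}

We call a ball $B_R(x)$ \emph{balanced} if $|\O\cap B_{R/4}(x)|=\frac12|B_{R/4}|$. A single gain forces $u$ to be almost minimal, with respect to removal of volume, in a balanced ball whose measure is much smaller than the volume of the gain.

\begin{lemm}\label{good}
Let a gain of rate $\lambda$ and of sufficiently small volume $\eps$ be given in a ball disjoint from $U_i$, and let $R=\eps^{3/4}$. Then there is a balanced ball $B_R(x)\subset U_i$ such that
\be\label{inw}
J(w)-J(u)\ge\lambda\big(m-|\O_w|-\eps^{1/5}R^d\big)
\ee
whenever $w=u$ outside $B_R(x)$ and $|\O_w|\le m$.
\end{lemm}

\begin{proof}
We first show that, for small $R$, the ball $U_i$ contains at least $cR^{1-d}$ disjoint balanced balls of radius $R$. By Fubini's theorem there are $y\ne0$ and a set $G\subset\O\cap U_i$ of positive measure such that $G+y\subset U_i\setminus\O$. By Egorov's theorem we may assume that $G$ is compact, and that the density of $\O$ in small balls tends to $1$ uniformly on $G$ and to $0$ uniformly on $G+y$. For small $R$, every segment $[x,x+y]$ with $x\in G$ then contains the center of a balanced ball $B_R\subset U_i$. The projection of $G$ on $y^\perp$ has positive $\HH^{d-1}$ measure, so it contains $cR^{1-d}$ points at mutual distance at least $2R$. This proves the claim.

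Put $\eta=\eps^{1/5}R^d$, and suppose that in each of these balls \eqref{inw} fails for some $w_j$. With $\eps_j=m-|\O_{w_j}|$ we have
$$0\le J(w_j)-J(u)<\lambda(\eps_j-\eta),$$
so that $\eta<\eps_j\le|B_R|$. Since $cR^{1-d}\eta=c\eps^{19/20}\ge\eps$, there is a first $n$ with $\sum_{j\le n}\eps_j\ge\eps$. This sum is less than $\eps+|B_R|$, and $n\ge\eps/|B_R|$. As $R^d\le\eps^{3/2}$, we have $n\eta\ge c\eps^{6/5}\ge|B_R|$. The function $w=u+\sum_{j\le n}(w_j-u)$ satisfies $|\O_w|\le m-\eps$ and
$$J(w)-J(u)<\lambda\big(\eps+|B_R|-n\eta\big)\le\lambda\eps,$$
which contradicts \eqref{exch}.
\end{proof}

The last lemma of this section provides the starting point of the iteration.

\begin{lemm}\label{seed}
There is no $\kappa>0$ such that $\Lambda(r)=O(r^\kappa)$ as $r\to0$.
\end{lemm}

\begin{proof}
Suppose that $\Lambda(r)=O(r^\kappa)$ with $0<\kappa<p'$. Take a gain of volume $\eps$ and rate $\lambda$ in a ball of small radius $r$, and let $B_R(x)$ be given by Lemma \ref{good}. By Lemma \ref{energy}(b) and Poincar\'e's inequality,
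$$\fint_{B_R(x)}\big(|\nabla u|^p+R^{-p}|u|^p\big)\le CR^\kappa.$$
Multiply $u$ by a cutoff that vanishes on $B_{R/4}(x)$ and equals $1$ outside $B_R(x)$. This removes a volume at least $cR^d$. Since $|u|\le R^{-p}|u|^p+R^{p'}$, it increases $J$ by at most $CR^{d+\kappa}$. Thus \eqref{inw} gives $\lambda\le C\eps^{3\kappa/4}\le Cr^{3\kappa/2}$. We have shown that $\Lambda(r)=O(r^{3\kappa/2})$. Repeating the argument we reach an exponent larger than $p'$, and so $\Lambda(r)=o(r^{p'})$.

Since the constraint is active, $\delta J[\psi]<0$ for some $\psi\in C_c^\infty(D)$. Split $\psi$ into $O(r^{-d})$ pieces by a partition of unity at scale $r$. One piece $\psi_r$, supported in a ball $B_r$, satisfies
$$\delta J[\psi_r]\le-cr^d,\qquad|\psi_r|+r|\nabla\psi_r|\le C.$$
We have $|B_r\setminus\O|>0$, for otherwise all the functions $u+t\psi_r$ would be admissible. In case (P), \eqref{harn} then gives $\fint_{B_r}|\nabla u|^p\le Cr^{p'}$ for small $r$. By (f2) and (f4), for $0<\tau<1$,
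$$J(u+\tau r^{p'}\psi_r)-J(u)\le\big(-c\tau+C\tau^{1+\alpha}\big)r^{d+p'}.$$
In case (Q) the same inequality holds without any bound on $\nabla u$, because $g$ is quadratic. Fixing a small $\tau$ we obtain $\Lambda(r)\ge cr^{p'}$, a contradiction.
\end{proof}

\section{From one gain to a smaller one}\label{sstep}

We begin with a quantitative form of the existence of flat points for sets of finite perimeter. In the next lemma the constants depend only on $d$ and $M$.

\begin{lemm}\label{flat}
Let $S:B_1\to\{-1,0,1\}$ be measurable and vanish on exactly half of $B_{1/4}$. Suppose that, for a sufficiently large integer $N$, some $\chi\in W^{1,1}(\R^d)$ satisfies
$$\int|\nabla\chi|\le M,\qquad\int_{B_{1/2}}|\chi-S|\le N^{-N-1}.$$
Then there are a ball $B\subset B_{1/2}$ of radius at least $cN^{-N}$, a half-space $H$ whose boundary contains the center of $B$, and a choice of sign, such that
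$$\fint_B|{\pm S}-1_H|\le CN^{-1/2}.$$
\end{lemm}

\begin{proof}
Let $K_r=1_{B_r}/|B_r|$. Define $\psi_{N+1}=\chi$ and $\psi_j=K_{N^{-j}}*\psi_{j+1}$ for $1\le j\le N$. The functions
$$\Delta_j=K_{N^{-j}}*|\nabla\psi_{j+1}|-|\nabla\psi_j|$$
are nonnegative, and their integrals form a telescoping sum bounded by $M$. Fix $j$ with $\int\Delta_j\le M/N$, and write $r=N^{-j}$, $\psi=\psi_{j+1}$. Then
$$\int|\nabla\psi|\le M,\qquad\int_{B_{1/2}}|\psi-S|\le Cr/N.$$

Put $r'=r/(2\sqrt d)$, $\vartheta=K_{r'}*|S|$ and $Y=\{y\in B_{1/4}:\frac14\le\vartheta(y)\le\frac34\}$. Comparing $|S|$ with $|\chi|$ we see that $\int_{B_{1/4}}|\vartheta-|S||\le C/N$. Hence each of the sets $\{\vartheta<\frac14\}$ and $\{\vartheta>\frac34\}$ fills at least a quarter of $B_{1/4}$. Poincar\'e's inequality for the truncation of $\vartheta$ at these two levels gives $c\le\int_Y|\nabla\vartheta|\le C|Y|/r$. By Chebyshev's inequality there is $y\in Y$ with
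$$\Delta_j(y)\le\frac C{Nr},\qquad\fint_{B_r(y)}|\nabla\psi|\le\frac Cr,\qquad\fint_{B_r(y)}|\psi-S|\le\frac CN.$$

Choose a unit vector $e$ with $\nabla\psi_j(y)=|\nabla\psi_j(y)|e$. Then $\Delta_j(y)$ is the mean of $|\nabla\psi|-\nabla\psi\cdot e$ on $B_r(y)$. Since $|z-|z|e|^2=2|z|(|z|-z\cdot e)$, the Cauchy--Schwarz inequality gives
$$\fint_{B_r(y)}\big|\nabla\psi-|\nabla\psi|e\big|\le\frac C{r\sqrt N}.$$
This controls $(\partial_e\psi)^-$ and the derivatives of $\psi$ orthogonal to $e$. Let $Q$ be a cube inscribed in $B_r(y)$ with an edge parallel to $e$, and let $\bar\psi(s)$ be the mean of $\psi$ on $Q\cap\{x\cdot e=s\}$. By Poincar\'e's inequality on the slices,
$$\fint_Q|\psi(x)-\bar\psi(x\cdot e)|\,dx+\int(\bar\psi')^-\,ds\le CN^{-1/2}.$$
Thus $\bar\psi$ is uniformly within $CN^{-1/2}$ of a nondecreasing function $q$, and
$$\fint_Q|S(x)-q(x\cdot e)|\,dx\le CN^{-1/2}.$$
We may round $q$ to a nearest element of $\{-1,0,1\}$, since this keeps it monotone and at most doubles the error.

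As $y\in Y$ and $N$ is large, the slab $\{q(x\cdot e)=0\}$ fills between $\frac15$ and $\frac45$ of $B_{r'}(y)$. Its width is therefore at least $cr$, and one of its faces meets $B_{r'}(y)$. Since $B_{2r'}(y)\subset Q$, a ball of radius $cr$ centered at a point of that face in $B_{r'}(y)$ has the required properties.
\end{proof}

Given a ball $B_\rho(x_0)\subset D$ and $\lambda>0$, the \emph{normalization at rate $\lambda$} replaces $u,g,b$ by
$$\frac{u(x_0+\rho x)}{\lambda^{1/p}\rho},\qquad\frac{g(x_0+\rho x,\lambda^{1/p}z)}\lambda,\qquad\frac{b(x_0+\rho x,\lambda^{1/p}\rho s)}\lambda,$$
for which we keep the same letters. Volumes are divided by $\rho^d$, energies by $\lambda\rho^d$, and rates by $\lambda$. Conditions (f1) and (f2) are unchanged, (f3) holds in $B_1$ with the constant $\omega(2\rho)$ in place of the modulus, and $|h|\le L\rho\lambda^{-1/p'}$. In a normalized ball, truncations are always taken with one fixed radial function $\varphi\in C_c^\infty(B_1;[0,1])$ equal to $1$ on $B_{1/2}$.

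The next lemma says that in a flat ball, if removing a layer is expensive, then adding a layer is profitable at almost the same rate. Its constants depend only on $d,p,L,\alpha,M$.

\begin{lemm}\label{layer}
Let $\beta>0$ and $\omega_0=\omega(2\rho)$ be sufficiently small, let $\tau=\beta^{1/(2p)}$, and let $H=\{x\cdot e>0\}$ with $|e|=1$. Suppose that, after the normalization of $B_\rho(x_0)$ at rate $\lambda$,
\begin{gather}
\int_{B_1}|\nabla u|^p\le M,\qquad|h|\le\beta,\qquad\int_{B_1}|\sgn u-1_H|\le\beta,\label{h1}\\
J(u_t)-J(u)\ge|\Sigma_t|-\beta t\qquad\hbox{for some }t\in(0,\beta].\label{h2}
\end{gather}
Then, in the original variables, there is a gain in $B_\rho(x_0)$ of rate at least $\lambda(1-C\omega_0-C\tau^\alpha)$ and of volume $a\tau\rho^d(1+O(\tau))$, where $a>0$ depends only on $g(x_0,\cdot)$, $\lambda$ and $e$.
\end{lemm}

\begin{proof}
We work in the normalized variables and set $g_0=g(0,\cdot)$. Let $\gamma$ be the minimum of $(g_0(se)+1)/s$ over $s>0$, attained at $s_0$. Both $\gamma$ and $s_0$ lie between $c$ and $C$. The vector $\sigma_0=\nabla g_0(s_0e)$ satisfies $\sigma_0\cdot e=\gamma$, so that by convexity
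\be\label{calib}
g_0(z)+1\ge\sigma_0\cdot z\quad\hbox{for all }z,\qquad g_0(s_0e)+1=\gamma s_0.
\ee
Put
$$I=\int_{\partial H}\varphi\,d\HH^{d-1},\qquad\mu=-\int_H\sigma\cdot\nabla\varphi.$$

We first bound the flux $\mu$ from below. By \eqref{h2} and \eqref{bv} we have $|\Sigma_t|\le C\beta$. Hence $P=\{u>0\}\setminus\Sigma_t$ differs from $H$ in $B_1$ by a set of measure at most $C\beta$. From \eqref{trunc}, \eqref{h2} and H\"older's inequality,
$$\int_{\Sigma_t}\big(g(x,\nabla u)+1\big)\le t\big(\mu+C\beta^{1/p}+C\beta^\alpha\big).$$
On the other hand, \eqref{calib}, \eqref{grad} and $\int\nabla\chi_t=0$ give
$$\int_{\Sigma_t}\big(g_0(\nabla u)+1\big)\ge\int_{\Sigma_t}\sigma_0\cdot\nabla u=-t\int_P\sigma_0\cdot\nabla\varphi\ge t(\gamma I-C\beta).$$
Since $g\ge(1-C\omega_0)g_0$, we conclude that
\be\label{flux}
\mu\ge\gamma I-C(\omega_0+\tau^\alpha).
\ee

Now let
$$w=\big(\tau\varphi-s_0(x\cdot e)^-\big)^+,\qquad v=u+w,\qquad G=\{w>0\}\setminus H,\qquad a=I/s_0.$$
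Then $w=\tau\varphi$ on $H$, $\nabla w=s_0e+\tau\nabla\varphi$ a.e. on $G$, and $|G|=a\tau+O(\tau^2)$. The set $\O_v\setminus\O=\{w>0\}\setminus\O$ has measure $|G|+O(\beta)$, while $\O\setminus\O_v\subset\{u<0\}\cap B_1$ has measure at most $\beta$. Therefore
$$|\O_v|-|\O|=a\tau(1+O(\tau)).$$
We estimate the integral of $g(x,\nabla v)-g(x,\nabla u)$ on three sets. On $H$ it is at most $-\tau\mu+C\tau^{1+\alpha}$, by (f2). On $G\setminus\O$, where $\nabla u=0$, it is at most $(g_0(s_0e)+C\omega_0+C\tau)|G|$. On $G\cap\O$, which has measure at most $\beta$, it is at most
$$C\int_{G\cap\O}\big(1+|\nabla u|^{p-1}\big)\le C\beta^{1/p}=C\tau^2.$$
The term containing $b$ changes by at most $C\beta\tau$. Adding these bounds and using \eqref{calib} and \eqref{flux}, we find
\[\begin{split}
J(v)-J(u)&\le-\tau\gamma I+(\gamma s_0-1)a\tau+C\tau(\omega_0+\tau^\alpha)\\
&=-a\tau+C\tau(\omega_0+\tau^\alpha).
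\end{split}\]
So $v$ is the required gain.
\end{proof}

\begin{prop}\label{step}
Let a gain of sufficiently small volume $\eps$ and of rate $\lambda\ge\eps^{1/20}$ be given in a ball disjoint from $U_i$. Then there is a gain in a ball of radius $\eps^{2/3}$ centered in $U_i$, whose rate is at least
$$\lambda\big(1-C\,\mathcal E(\eps)\big),\qquad\hbox{where }\ \mathcal E(\eps)=\omega(\eps^{1/2})+|\log\eps|^{-\alpha/(8p)}.$$
The constant $C$ and the smallness required of $\eps$ do not depend on $\lambda$.
\end{prop}

\begin{proof}
We may assume that all gains in such balls have rate at most $\lambda$. Let $R=\eps^{3/4}$, $y\in U_i$ and $\rho\le R$. For $\rho\le r\le r_0$, all gains in $B_r(y)$ have rate at most $\lambda r/\rho$. This is clear if $r\le\eps^{2/3}$, and otherwise $\lambda r/\rho\ge\eps^{1/20-1/12}\ge\Lambda_0$. Lemma \ref{energy}(b) with $\kappa=1$ gives
\be\label{enb}
\fint_{B_\rho(y)}|\nabla u|^p\le C\lambda\qquad\hbox{if }y\in U_i,\ \rho\le R,\ |B_\rho(y)\setminus\O|\ge4^{-d-1}|B_\rho|.
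\ee

Normalize at rate $\lambda$ the balanced ball $B_R(x)$ of Lemma \ref{good}. Then $\int_{B_1}|\nabla u|^p\le C$ by \eqref{enb}, and $|h|\le\eps^{1/2}$. For $t=\eps^{1/5}$, inequality \eqref{inw} gives $J(u_t)-J(u)\ge|\Sigma_t|-t$, and the same holds for the truncation of the negative phase. By \eqref{bv}, the function $\chi=\min\{u^+/t,\varphi\}-\min\{u^-/t,\varphi\}$ satisfies
$$\int|\nabla\chi|\le C,\qquad\int_{B_{1/2}}|\chi-\sgn u|\le C\eps^{1/5}.$$
Let $N=\lfloor|\log\eps|^{1/2}\rfloor$, so that $N^{N+1}=\eps^{-o(1)}$, and apply Lemma \ref{flat} to $S=\sgn u$. In the original variables we obtain a ball $B_\rho(y)\subset B_R(x)$ with $\rho\ge cN^{-N}R$, in which $\pm\sgn u$ is close to the characteristic function of a half-space.

Normalize $B_\rho(y)$ at rate $\lambda$, changing the sign of $u$ if necessary. This is allowed because Lemma \ref{layer} uses neither (P) nor (Q). Almost half of this ball lies outside $\O$, so \eqref{enb} applies, and \eqref{h1} holds with $M=C$ and $\beta=CN^{-1/2}$. The error term in \eqref{inw} becomes $\eps^{1/5}(R/\rho)^d\le\eps^{1/6}\le\beta^2$, so \eqref{h2} holds with $t=\beta$. Lemma \ref{layer} concludes the proof.
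\end{proof}

\section{Cases when the multiplier is positive}\label{spos}

\begin{proof}[Proof of Theorem \ref{main}]
Set $\Lambda=\Lambda(0^+)$, which is finite by Lemma \ref{level}(b).

\emph{Step 1: $\Lambda>0$.} By Lemma \ref{seed} there are arbitrarily small $r$ with a gain of rate $\lambda_0\ge r^{1/20}$ in a ball of radius $r$. Its volume $\eps_0$ is at most $r$, so $\lambda_0\ge\eps_0^{1/20}$, and its ball misses $U_1$ or $U_2$. We apply Proposition \ref{step} repeatedly, alternating between $U_1$ and $U_2$. This produces gains with
$$\eps_{n+1}\le C\eps_n^{2d/3}\le\eps_n^{5/4},\qquad\lambda_{n+1}\ge\lambda_n\big(1-C\mathcal E(\eps_n)\big).$$
The process continues indefinitely, since $\lambda_{n+1}\ge\lambda_n/2\ge\eps_{n+1}^{1/20}$.

Let $a_n=\eps_0^{(5/4)^n/2}$ for $n\ge-1$. The measure $dr/(r|\log r|)$ gives the same mass $\log(5/4)$ to all the intervals $[a_n,a_{n-1}]$. Since $\eps_n^{1/2}\le a_n$,
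$$\sum_{n\ge0}\mathcal E(\eps_n)\le C\int_0^{\eps_0^{2/5}}\frac{\omega(r)}{r|\log r|}\,dr+C|\log\eps_0|^{-\alpha/(8p)}.$$
By \eqref{cond} the right-hand side tends to zero with $\eps_0$. Hence $\lambda_n\ge(1-o(1))\lambda_0$ for all $n$, as $\eps_0\to0$. The radii of these gains tend to zero as $n\to\infty$, so $\Lambda>0$.

We can now start the iteration from gains in very small balls whose rates are close to $\Lambda$. We obtain the following fact.
\begin{itemize}
\item[($*$)] For $i=1,2$ there is a sequence of gains in balls centered in $U_i$, whose radii tend to zero and whose rates tend to $\Lambda$.
\end{itemize}

\emph{Step 2: proof of (i).} H\"older continuity follows from Lemma \ref{energy}(a) with $\lambda=\Lambda_0$. Each of the functions $\varphi=\varphi_1$ and $\varphi=1-\varphi_1$ vanishes near one of the sets $\overline U_i$. By ($*$), Lemma \ref{level}(a) and \eqref{bv}, there are $t_n\to0$ for which $\chi_{t_n}$ is bounded in $W^{1,1}(\R^d)$. Since $\chi_{t_n}\to\varphi1_{\{u>0\}}$ in $L^1$, the limit is in $BV(\R^d)$. Adding the two limits, we see that $\{u>0\}$ has finite perimeter. The same holds for $\{u<0\}$, and hence for $\O$.

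\emph{Step 3: proof of (ii).} If $|\O_v|\ge m$, then \eqref{rule} holds as soon as $\Lambda(r)\le\Lambda+\theta$. To treat the case $|\O_v|<m$ we construct gains of nearly any prescribed small volume.

We have $\HH^{d-1}(\partial^*\O\cap U_i)>0$, and a set of finite perimeter has density $0$, $\frac12$ or $1$ at $\HH^{d-1}$-a.e. point \cite[Theorem 3.61]{afp}. So there is $x_i\in\partial^*\O\cap U_i$ at which one of the sets $\{u>0\}$, $\{u<0\}$ has density zero. By De Giorgi's blow-up theorem, the blow-ups of $\sgn u$ at $x_i$ converge in $L^1_{loc}$, up to sign, to $1_H$ for a half-space $H$.

Fix a small $\beta=\tau^{2p}$ and normalize $B_\rho(x_i)\subset U_i$ at rate $\Lambda$. For all small $\rho$, condition \eqref{h1} holds with a constant $M$ independent of $\beta$ and $\rho$, by Lemma \ref{energy}(b) with $\kappa=1$ and $\lambda=\Lambda_0$. The gains of ($*$) centered in the other ball $U_{3-i}$, together with Lemma \ref{level}(a) and \eqref{bv}, give $t_n\to0$ such that
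$$J(u_{t_n})-J(u)\ge(1-o(1))|\Sigma_{t_n}|\ge|\Sigma_{t_n}|-o(t_n).$$
Thus \eqref{h2} holds. By Lemma \ref{layer}, for every sufficiently small $\rho$ there is a gain in $B_\rho(x_i)$ of rate at least $\Lambda(1-C\tau^\alpha)$, whose volume lies between $a\tau\rho^d(1-C\tau)$ and $a\tau\rho^d(1+C\tau)$. The number $a$ does not depend on $\rho$.

Let now $v=u$ outside a ball of small radius $r$, with $|\O_v|<m$. Choose $i$ such that this ball misses $U_i$, and define $\rho$ by $a\tau\rho^d(1+C\tau)=m-|\O_v|$. If $r$ is small depending on $\tau$, then \eqref{exch} gives
$$J(v)-J(u)\ge\Lambda(1-C\tau^\alpha)\big(m-|\O_v|\big).$$
This is \eqref{rule} when $\tau$ is small depending on $\theta$.

Suppose that $\Lambda'$ has the same property. Testing with gains we get $\Lambda'\ge\Lambda$. Normalize $B_\rho(x_1)$ at rate $\Lambda'$. Testing with truncations and using \eqref{bv}, we get \eqref{h2} for any given $\beta$ and all small $\rho$. Lemma \ref{layer} then provides gains with rates close to $\Lambda'$ in arbitrarily small balls, so $\Lambda\ge\Lambda'$.

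\emph{Step 4: proof of (iii).} Let $x\in\O$ be close to a point of $\partial\O\cap D$, and let $\delta=\dist(x,D\setminus\O)$. Inequality \eqref{harn} with $R=\delta$ and $\lambda=\Lambda_0$ gives $u(x)\le C\delta$.

There is no gain in $B_\delta(x)\subset\O$, so \eqref{harn} also holds with $R=\delta/4$ and $\lambda=R^{p'}$. Multiply $u$ by a cutoff that vanishes on $B_{R/2}(x)$ and equals $1$ outside $B_R(x)$. This increases $J$ by at most $CR^d(R^{p'}+R^{-p}u(x)^p)$. By (ii) the increase is at least $\frac\Lambda2|B_{R/2}|$. Hence $u(x)\ge c\delta$ when $\delta$ is small.
\end{proof}

\section{Optimal domains with infinite perimeter}\label{scount}

We now show that \eqref{cond} cannot be weakened. The lower bound on $\omega$ below is a mild restriction, since adding $1/|\log r|$ to a modulus does not affect the validity of \eqref{cond}.

\begin{theo}\label{counter}
Let $d\ge2$, and let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(r)\ge1/|\log r|$ for small $r$. Assume that \eqref{cond} fails. Then there are a smooth bounded domain $D\subset\R^d$, a number $m\in(0,|D|)$, a continuous function $h\ge0$ on $\overline D$, and a uniformly elliptic symmetric matrix field $A$ with
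$$|A(x)-A(y)|\le\omega(|x-y|),$$
such that problem \eqref{pb} for
$$J(v)=\int_D\Big[\frac12A\nabla v\cdot\nabla v-hv\Big]\,dx$$
has a unique solution $u$. The constraint is active, and $\O=\O_u$ is open, compactly contained in $D$, and has infinite perimeter in every ball centered on $\partial\O$. Moreover $\nabla u$ tends to zero at $\partial\O$, and no $\Lambda>0$ has the property in Theorem \ref{main}(ii).
\end{theo}

The boundary of $\O$ is generated by a curve whose tangent is a Riesz-type product, and whose length at scale $r$ diverges very slowly. We transplant a radial solution by a quasiconformal map, a device used in \cite{cfk} to construct singular elliptic measures. We then change the conductivity by an amount of order $\omega$, with opposite signs on the two sides of the boundary, and this makes every exchange of volume unprofitable.

\begin{proof}
\emph{Step 1: the curve.} Put $\omega_k=\omega(10^{-k})$. By concavity $\omega_{k+1}\ge\omega_k/10$, and the failure of \eqref{cond} gives $\sum\omega_{2k}/k=\infty$. Let $k_0\ge2$ be large, so that $1/(3k)\le\omega_k\le1$ for $k\ge k_0$. Define
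$$\theta_k=(\omega_{2k}/k)^{1/2}\quad\hbox{for }k\ge k_0,\qquad\theta_k=0\quad\hbox{for }k<k_0.$$
Then $\theta_k\le C\omega_{2k}$. Splitting the first sum below at $j=k/2$, we get for $k\ge k_0$
\be\label{theta}
\sum_{j\le k}\theta_j10^{j-k}\le C\omega_k,\qquad\sum_{j\ge k}\theta_j^4\le C\omega_k.
\ee
In Steps 1 and 2 the constants do not depend on $k_0$. Let
$$w_k(s)=1+i\theta_k\cos(10^ks)-\tfrac14\theta_k^2\cos(2\cdot10^ks),$$
$$W_k=\prod_{j\le k}w_j,\qquad\ell_k^2=\prod_{j\le k}\big(1+\tfrac12\theta_j^2\big).$$
With $N=8d$ we have, for $k\ge k_0$,
\be\label{ell}
\ell_k\to\infty,\qquad1\le\ell_k^2\le k,\qquad\ell_{Nk}^2\le\ell_k^2\,e^{\omega_k\log N}.
\ee
A computation gives $|w_k|^2=1+\frac12\theta_k^2+\frac1{16}\theta_k^4\cos^2(2\cdot10^ks)$. By \eqref{theta}, the functions $|W_k|^2/\ell_k^2$ increase to a limit $q_\infty$ with $1\le q_\infty\le C$, and
\be\label{W}
\big||W_k|^2\ell_k^{-2}-q_\infty\big|\le C\omega_k,\qquad|W_k'|+10^{-k}|W_k''|\le C\ell_k\omega_k10^k.
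\ee
The bound on $W_k''$ follows from the one on $W_k'$ by Bernstein's inequality. By \eqref{W}, $q_\infty$ has modulus of continuity $C\omega$.

The trigonometric polynomial $ie^{is}(W_k-W_{k-1})$ is bounded by $C\theta_k\ell_k$, and its frequencies $n$ satisfy $\frac1210^k\le|n|\le\frac5210^k$. Let $\Gamma_k$ be its primitive with mean zero. The inequalities of Bohr and Bernstein give
$$|\Gamma_k^{(j)}|\le C\theta_k\ell_k10^{(j-1)k}\qquad\hbox{for }0\le j\le3.$$

\emph{Step 2: the map.} Write points of the complex plane as $z=(1-t)e^{is}$. Fix $\xi\in C_c^\infty(-1,1)$ with $\xi=1$ on $[-\frac1{10},\frac1{10}]$, and set
$$G_k(z)=\xi(10^kt)\big(\Gamma_k(s)+it\Gamma_k'(s)\big),\qquad\Phi_n(z)=z+\sum_{k\le n}G_k(z),\qquad\Phi=\lim_n\Phi_n.$$
We have $|D^jG_k|\le C\theta_k\ell_k10^{(j-1)k}$ for $j\le2$, and $G_k$ is supported in $\{|t|<10^{-k}\}$. Hence $\Phi_n\to\Phi$ locally in $C^{0,1/2}$ and in $W^{1,2}$. On $\{|t|\le10^{-k}\}$,
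$$\Phi_k=\Gamma(s)+it\Gamma'(s)+G_k,\qquad\hbox{where }\Gamma'=ie^{is}W_{k-1}.$$
The derivatives of $\Gamma+it\Gamma'$ in $t$ and in $s$ are $W_{k-1}\partial_tz$ and $W_{k-1}\partial_sz-te^{is}W_{k-1}'$. Identifying a complex number with the corresponding similarity, we get from \eqref{W}, for $k\ge k_0$,
\be\label{DPhi}
D\Phi_k=W_k(s)\big(I+O(\omega_k)\big),\qquad|D^2\Phi_k|\le C\ell_k\omega_k10^k\qquad\hbox{on }\{|t|\le10^{-k}\}.
\ee
On $S_k=\{10^{-k-1}<|t|\le10^{-k}\}$ we have $\Phi=\Phi_n=\Phi_k$ for all $n\ge k$. All these maps are the identity on $\{|t|\ge10^{-k_0}\}$.

Fix $k_0$ so large that \eqref{DPhi} gives $\det D\Phi_n>0$ and $\|(D\Phi_n)^{-1}\|\le2$ everywhere. Each $\Phi_n$ is a proper local diffeomorphism of the plane, hence a diffeomorphism, and its inverse is $2$-Lipschitz. Thus $\Phi$ is a homeomorphism with a $2$-Lipschitz inverse, and it is a smooth diffeomorphism off the unit circle. The maps $\Phi$ and $\Phi_k$ give the same image of $\{|t|\le10^{-k}\}$, so
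\be\label{collar}
\big|\Phi(\{|t|\le10^{-k}\})\big|\le Ck10^{-k}.
\ee
In particular the image of the unit circle has zero area.

Let $\mathcal M=D\Phi\,D\Phi^T/\det D\Phi$, with $\mathcal M=I$ on the unit circle. By \eqref{DPhi}, $|\mathcal M-I|\le C\omega(|t|)$ and $|D\mathcal M|\le C\omega(|t|)/|t|$. Since $\omega$ is concave, $\mathcal M$ has modulus of continuity $C\omega$.

\emph{Step 3: the data.} Write $x=(x_1,x')\in\R\times\R^{d-1}$ and $\varrho=|x'|$. On the solid torus $\T=\{x_1^2+(\varrho-3)^2<4\}$ define
$$Z(x)=\Phi^{-1}\big(x_1+i(\varrho-3)\big),\qquad\O=\{|Z|<1\},\qquad m=|\O|.$$
If $d=2$ we keep only the component of $\T$ with $x_2>0$. The map $Z$ is Lipschitz. The function
$$q(s)=q_\infty(s)\big(3+\operatorname{Im}\Phi(e^{is})\big)^{d-2}$$
satisfies $q\ge1$ and has modulus of continuity $C\omega$.

Choose smooth nondecreasing functions $n_0,n_1$ on $[0,2]$, equal to $1$ on $[\frac12,2]$, with $n_0(r)=r^2$ and $n_1(r)=0$ on $[0,\frac14]$. For $z=re^{is}$ and a constant $K$ to be fixed, put
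$$n(z)=n_0(r)+n_1(r)(q(s)-1),\qquad\eta(r)=K\sgn(1-r)\,\omega(|1-r|),$$
$$a(z)=e^{-\eta(r)}\frac{n(z)}{n_0(r)},\qquad U(z)=\int_r^1e^{\eta(\rho)}n_0(\rho)\,\frac{d\rho}\rho.$$
Then $a\nabla U=-n\,z/|z|^2$. So $h_0=-\dv(a\nabla U)=r^{-1}\partial_rn$ is continuous, nonnegative, and supported in $\{|z|\le\frac12\}$, where $\Phi$ is the identity. On $\T$ we define
$$A=\varrho^{2-d}a(Z)\big(\mathcal M(Z)\oplus I_{d-2}\big),\qquad h=\varrho^{2-d}h_0(Z),\qquad\bar u=U(Z),\qquad u=\bar u^+.$$
Here $\mathcal M$ acts on the plane with orthonormal basis $e_1$, $(0,x'/\varrho)$. The matrix $A$ is uniformly elliptic and has modulus of continuity $C\omega$. Multiplying $A$ and $h$ by the same small constant reduces this modulus to $\omega$ without changing the minimizers, so we disregard the constant $C$.

The field $A\nabla\bar u$ is bounded. In each meridian plane it is $\varrho^{2-d}$ times the Piola transform $(D\Phi\,a\nabla U/\det D\Phi)\circ\Phi^{-1}$ of $a\nabla U$. Changing variables in the weak formulation, which is allowed by \eqref{collar} and $\Phi\in W^{1,2}_{loc}$, we obtain
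\be\label{eq}
-\dv(A\nabla\bar u)=h\qquad\hbox{in all of }\T.
\ee

Let $\Theta=\frac12A\nabla\bar u\cdot\nabla\bar u$. If $Z=z\in S_k$ with $k\ge k_0$, then \eqref{W}, \eqref{DPhi} and the H\"older continuity of $\Phi$ give
\be\label{Theta}
\Theta=\frac{\varrho^{2-d}q(s)\,e^{\eta}}{2|z|^2\det D\Phi}=\frac1{2\ell_k^2}\exp\big(\eta+O(\omega_k)\big),
\ee
with an error term independent of $K$. Moreover $|\eta|\ge K\omega_k/10$ on $S_k$. By \eqref{ell} we can fix $K$ so large that, for all $k\ge k_0$,
\be\label{gap}
\Theta\ge\frac{e^{\omega_k}}{2\ell_k^2}\ \hbox{ on }\{Z\in S_k\}\cap\O,\qquad\Theta\le\frac1{2\ell_{Nk}^2}\ \hbox{ on }\{Z\in S_k\}\setminus\O.
\ee

\emph{Step 4: optimality.} Let $D=\{|Z|<1+\delta\}$, which is a smooth domain. We show that $u$ is the only solution of \eqref{pb} if $\delta$ is small. The constants below do not depend on $\delta$.

Let $v\in W^{1,2}_0(D)$ satisfy $|\O_v|\le m$ and $J(v)\le J(u)$. Set
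$$E=\O_v\setminus\O,\qquad E'=\O\setminus\O_v,\qquad\eps=|E|\le|E'|,$$
and write $|z|_A^2=Az\cdot z$. Let $\zeta$ be a Lipschitz function with $0\le\zeta\le1$ and $\zeta=1$ on $\O$. Testing \eqref{eq} with $\zeta v$ and with $u$, we find
\be\label{ident}
\begin{split}
J(v)-J(u)={}&\frac12\int_\O|\nabla(v-u)|_A^2\\
&+\int_E\Big[\frac12|\nabla v|_A^2-\zeta A\nabla\bar u\cdot\nabla v-v\,A\nabla\bar u\cdot\nabla\zeta\Big].
\end{split}
\ee
The choice $\zeta=1$ gives $\int|\nabla(v-u)|^2\le C\eps$. In particular $v=u$ if $\eps=0$.

Suppose that $\eps>0$, and note that $\eps\le|D\setminus\O|$ is small when $\delta$ is small. By Sobolev's inequality $\|v-u\|_{L^{2d/(d-1)}}\le C\eps^{1/2}$. Since $u=0$ on $E$ and $u\ge c$ on $\{|Z|\le\frac12\}$, the inequalities of H\"older and Chebyshev give
\be\label{sob}
\int_E|v|\le C\eps^{1+1/(2d)},\qquad\big|E'\cap\{|Z|\le\tfrac12\}\big|\le C\eps^{1+1/d}.
\ee
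Define $k$ by $10^{-k}\le\eps^{1/(4d)}<10^{-k+1}$. Choose $\zeta$ vanishing on $\{|Z|\ge1+10^{-k}\}$, with $|\nabla\zeta|\le C10^k$. By Young's inequality, \eqref{gap} and \eqref{sob}, the integral over $E$ in \eqref{ident} is at least
$$-\int_E\zeta^2\Theta-C10^k\int_E|v|\ge-\frac\eps{2\ell_{Nk}^2}-C\eps^{1+1/(4d)}.$$

The first term on the right of \eqref{ident} is at least $\int_{E'}\Theta$, because $\nabla v=0$ a.e. on $E'$. As $10^{-Nk}\le\eps^2$, it follows from \eqref{collar} and \eqref{sob} that a part of $E'$ of measure at least $\eps-C\eps^{1+1/d}$ lies in $\{\frac12<|Z|<1-10^{-Nk}\}$. On this set
$$\Theta\ge\frac{e^{\omega_{Nk}}}{2\ell_{Nk}^2}.$$
Indeed, this follows from \eqref{gap} where $|Z|\ge1-10^{-k_0}$, and elsewhere $\Theta\ge c$ while $\ell_{Nk}$ is large. Altogether,
$$J(v)-J(u)\ge\frac{\omega_{Nk}}{2\ell_{Nk}^2}\,\eps-C\eps^{1+1/(4d)}\ge\frac{c\,\eps}{|\log\eps|^2}-C\eps^{1+1/(4d)}.$$
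This is positive if $\delta$ is small, a contradiction. So $u$ is the unique solution. The constraint is active because we are in case (P) and $u\ne0$. By \eqref{Theta} and \eqref{ell}, $\nabla u$ tends to zero at $\partial\O$.

\emph{Step 5: the perimeter.} Suppose that $\O$ has finite perimeter in a ball centered at a boundary point, at which $Z=e^{is_0}$. By symmetry, the perimeter $P(\O;V)$ is finite in a rotation invariant open neighborhood $V$ of $\{Z=e^{is_0}\}$. Let $\psi(s)\ge0$ be smooth, not identically zero, and supported close to $s_0$. Let $X_k$ be $\varrho^{2-d}$ times the Piola transform under $\Phi_k$ of the planar field $n_1(|z|)\psi(s)z/|z|^2$.

The field $X_k$ is smooth in $\T$, and $\int_\O\dv X_k$ is a positive number independent of $k$. For large $k$, the support of $X_k$ meets $\partial\O$ only inside $V$. By \eqref{DPhi}, $|X_k|\le C/\ell_k$ on $\partial\O$. The Gauss--Green formula gives $c\le CP(\O;V)/\ell_k$, which is impossible because $\ell_k\to\infty$.

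Finally, suppose that some $\Lambda>0$ has the property in Theorem \ref{main}(ii). Then \eqref{bv} applies with $\lambda=\Lambda/2$, for all $t$ and every $\varphi$ with small support. Letting $t\to0$ we find $\varphi1_\O\in BV(\R^d)$, contrary to what we have just proved.
\end{proof}

\end{document}
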